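# Worst-Case Length of Deliberative Coalition Formation: A Classification by Forbidden Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Elkind, Grossi, Shapiro and Talmon (2021) model deliberation as a process in which coalitions that oppose the status quo repeatedly compromise in order to grow. Elkind, Ghosh and Goldberg (2022) showed that $n$ agents may make $2^{\Omega(\sqrt n)}$ compromises if the dimension grows with $n$, and asked which restrictions make the process tractable. We classify all *domains* of agent positions and proposals, finite or infinite. Lengths are worst-case over the order of transitions, agents may share a position, and any subset of the proposals may be the feasible set. We prove that:

1. the length of deliberation is either polynomially bounded or $2^{\Theta(\sqrt n)}$, and it is polynomial exactly when the domain avoids three small approval patterns and all long ladders;
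2. the longest sequence of tie-free best responses between two coalitions has length at most $n^2$, or $2^{n^{1/3+o(1)}}$, or $2^{\Theta(\sqrt n)}$, and two patterns decide which;
3. two-way compromises always find a most popular proposal exactly when the domain avoids two further patterns.

In particular, $2^{\Theta(\sqrt n)}$ steps are possible on the line. They are also possible under best responses in the plane, with three binary issues, or with three feasible proposals. This answers three questions of Elkind, Ghosh and Goldberg.

## 1 Introduction

Consider the members of a large association who are unhappy with its rules. There are three amendments under discussion, and each member has a view on each of them. Members gather in groups behind packages of amendments that they prefer to the present rules. From time to time two groups meet and find a package that attracts more of their members than either group has now. Its supporters form a new group, and the others stay where they were. Everyone who moves ends up in a larger group, and there are only seven packages, so one might expect the discussion to end soon. We will see that it can go on for essentially as long as in any political landscape, however complicated.

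This process is the *deliberative coalition formation* of Elkind et al. (2021). Agents and proposals lie in a metric space, and an agent approves the proposals that are closer to her than the status quo is. Elkind et al. proved that the process terminates, and that in Euclidean space it finds a proposal with maximum support.

Elkind, Ghosh and Goldberg (2022) studied its complexity. They constructed deliberations of length $\Omega(2^{\sqrt n/2})$ in spaces of dimension $\Theta(n)$. Their argument assumes that every set of agents is the set of approvers of some proposal. They asked whether deliberation can be slow in fixed dimension, with a short list of proposals, or under best responses. More broadly, they called for the "islands of tractability" of the model to be identified.

### 1.1 Our Contribution

We fix an arbitrary *domain*, which specifies where agents may be located and which proposals may be feasible. We take the worst case over populations, feasible sets, initial coalitions and orders of transitions. Several agents may share a position. We answer three questions in terms of the approval patterns listed in Table 1.

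- **When is every deliberation short?** The length is polynomially bounded if the domain contains no *triangle*, no *path*, no *seesaw*, and only *ladders* of bounded size. In every other domain the worst case is $2^{\Theta(\sqrt n)}$ (Theorem 2). The boundary does not depend on how many coalitions may take part in a compromise.

- **When do best responses help?** Suppose that two negotiating coalitions always form the largest coalition they can. If the domain contains neither a path nor a *paw*, there are at most $n^2$ steps. If it contains a path, the worst case is $2^{\Theta(\sqrt n)}$. In all remaining domains it is at least $2^{\Omega(n^{1/3})}$, and the exponent $1/3$ is exact for best responses without ties (Theorem 9).

- **When do two-way compromises succeed?** They succeed for every feasible set exactly when the domain contains neither of two *traps* (Theorem 15). Both traps contain a path. So any domain that improves on the worst possible rate also guarantees success.

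The slow side includes the standard spaces in very low dimension, with all proposals feasible (Corollaries 13 and 14).

### 1.2 Related Work

The two papers above are the closest to this one. For 2-compromises they leave the worst-case length between $\Omega(2^{\sqrt n/2})$ and $2^n$, with no superpolynomial lower bound in any fixed domain. We use the lexicographic and quadratic potentials of Elkind et al. (2021).

Agents also seek large groups in coloring games. There, Ducoffe, Mazauric and Chaintreau (2012) and Bermond et al. (2018) bound the convergence time by counting integer partitions. Proposition 1 borrows this idea.

Our lower bounds treat groups of identical agents as weighted vertices. The process then resembles a matching market with correlated preferences (Ackermann et al. 2011). Recursions that run each level twice are a standard source of long improvement sequences; see, e.g., Ferraioli, Goldberg and Ventre (2013) and Hoefer and Wagner (2014).

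Forbidden patterns are a familiar way to describe preference domains (Elkind, Lackner and Peters 2022). Our polynomial bound uses the decomposition of a set family into overlap components, which goes back to Fulkerson and Gross (1965), and a standard Helly-type argument (Berge 1989).

## 2 Preliminaries

A *domain* consists of a set $\mathcal T$ of *positions*, a set $\mathcal X$ of *proposals* and a *status quo* $r$, all in a space with metric $\rho$. A position $v$ *approves* $x$ if $\rho(v,x)<\rho(v,r)$. Every approval relation arises in this way: put distance 1 between a position and each proposal it approves, and distance 2 between all other pairs.

A *deliberation space over the domain* consists of a finite set $V$ of agents and a set of *feasible* proposals from $\mathcal X$. Each agent has a position in $\mathcal T$ and approves some feasible proposal. The space is *unrestricted* if all proposals are feasible. We identify a feasible proposal with the set of agents who approve it.

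A *coalition structure* is a partition of $V$ into *coalitions*. Each coalition supports a feasible proposal that all its members approve.

**Definition 2.1 ($k$-Compromise Transitions).** Take coalitions $A_1,\dots,A_\ell$ with $\ell\le k$ and a feasible proposal $z$. Suppose that $C=z\cap(A_1\cup\dots\cup A_\ell)$ is larger than every $A_j$. The transition forms the coalition $C$, which supports $z$. Each non-empty set $A_j\setminus z$ remains a coalition and keeps its proposal.

**Definition 2.2 (Best Responses).** A 2-compromise between $A$ and $B$ is a *best response* if $z$ maximizes $|z\cap(A\cup B)|$ among feasible proposals. It is *strict*, or *tie-free*, if all maximizers give the same set $C$.

A structure is *$k$-terminal* if it admits no $k$-compromise. A *$k$-deliberation* is a sequence of $k$-compromises that ends in such a structure. It is *successful* if some final coalition consists of all approvers of a most approved feasible proposal.

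For a fixed domain, $L_k(n)$ denotes the maximum length of a sequence of $k$-compromises, over all spaces with at most $n$ agents and all initial structures. We define $\mathrm{BR}(n)$ and $\mathrm{SBR}(n)$ in the same way for best responses and strict best responses. Thus $\mathrm{SBR}\le \mathrm{BR}\le L_2\le L_k$ for $k\ge2$.

**Proposition 1.** *In every domain, $L_k(n)=2^{O(\sqrt n)}$, uniformly in $k$.*

*Proof.* Each transition lexicographically increases the list of coalition sizes, sorted in decreasing order. This list is an integer partition, and there are $2^{O(\sqrt n)}$ of those (Hardy and Ramanujan 1918). ∎

A *pattern* is a family of sets. A domain *contains* a pattern if its elements can be assigned to positions, and its sets to proposals, so that membership coincides with approval. Containment in a family of sets of agents is defined likewise. For a finite domain, all criteria in this paper can be tested directly on the approval matrix.

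| Pattern | Sets |
|---|---|
| triangle | $\{b,s\},\ \{s,u\},\ \{u,b\}$ |
| path | $\{a,s\},\ \{s,u\},\ \{u,b\}$ |
| paw | $\{a,s,b\},\ \{s,u\},\ \{u,b\}$ |
| seesaw | $\{c,s\},\ \{c,s,u\},\ \{s,u,b\},\ \{u,b\}$ |
| $h$-ladder | $\{i,\dots,h\}$ for $i=1,\dots,h$ |
| open trap | $\{a,s\},\ \{s,c,u\},\ \{u,b\}$ |
| closed trap | $\{a,s\},\ \{s,c,u\},\ \{u,b,a\}$ |

*Table 1: The patterns.*

A set $z$ *splits* a set $Y$ if both $Y\cap z$ and $Y\setminus z$ are non-empty. Two sets *cross* if each splits the other.

## 3 Number of Transitions

We first allow arbitrary compromises.

**Theorem 2.** *Fix a domain.*

*(a) If it contains a triangle, a path, a seesaw, or an $h$-ladder for every $h$, then $L_k(n)=2^{\Theta(\sqrt n)}$ for all $k\ge2$.*

*(b) Otherwise there is a constant $\alpha$, depending only on the domain, such that $L_k(n)\le n^\alpha$ for all $k$ and $n$.*

### 3.1 Slow Domains

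A *block* is a set of agents at the same position that starts as a coalition. Blocks can be assembled from singletons by merges, so our lower bounds also hold from the singleton structure. A block is *isolated* if it is a coalition by itself.

We write $[g\,g']$ for a coalition of two blocks. A *swap* $[g\,g']\to[g\,g'']$ is a compromise with an isolated block $g''$ that leaves $g'$ isolated. It is possible if $|g''|>|g'|$ and some proposal is approved by $g$ and $g''$ but not by $g'$.

**Lemma 3.** *If the domain contains a path, a triangle or a seesaw, then $L_2(n)=2^{\Omega(\sqrt n)}$.*

*Proof.* Start with the path. For $i=1,\dots,N$, create blocks $s_i,u_i,a_i,a_i',b_i$ at the positions that their letters indicate. Their sizes are
$$|s_i|=|u_i|=3i,\qquad |a_i|=|a_i'|=|b_i|=3i+2 .$$

We define procedures $\Pi_1,\dots,\Pi_N$. Procedure $\Pi_i$ uses only $s_i$, $u_i$ and blocks of index less than $i$. It starts with these blocks isolated, and ends with $[s_i\,u_i]$ formed and the rest of them isolated. Procedure $\Pi_1$ merges $s_1$ and $u_1$. Procedure $\Pi_{i+1}$ has three stages.

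1. Run $\Pi_i$. Then swap
$$[s_i\,u_i]\to[b_i\,u_i]\to[s_{i+1}\,u_i]\to[s_{i+1}\,a_i].$$
All blocks used by $\Pi_i$ are now isolated again, and so is $b_i$.
2. Run $\Pi_i$ again. Then swap
$$[s_i\,u_i]\to[s_i\,a_i']\to[s_i\,u_{i+1}]\to[b_i\,u_{i+1}].$$
3. Let $[s_{i+1}\,a_i]$ and $[b_i\,u_{i+1}]$ compromise on $\{s,u\}$. This forms $[s_{i+1}\,u_{i+1}]$ and isolates $a_i$ and $b_i$.

Each swap replaces a block by a larger one, and the positions of the new pair form a set of the pattern. In Stage 3, two coalitions of size $6i+5$ produce one of size $6i+6$. So all transitions are valid. Procedure $\Pi_N$ makes at least $2^{N-1}$ transitions and uses $O(N^2)$ agents.

For the triangle, place $a_i$ and $a_i'$ at position $b$ and use the same procedures.

For the seesaw, again place $a_i$ and $a_i'$ at $b$, and use $\{c,s,u\}$ in place of $\{s,u\}$. Only the two swaps that replace $u_i$ by $a_i$ or $a_i'$ lack a proposal. Add a block $c_i$ of size $3i+1$ at position $c$, and perform each of these swaps in two steps. First replace $u_i$ by $c_i$, using $\{c,s\}$. Then replace $c_i$ by $a_i$ or $a_i'$, using $\{s,u,b\}$. ∎

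**Lemma 4.** *If the domain contains an $h$-ladder for every $h$, then $L_2(n)=2^{\Omega(\sqrt n)}$.*

*Proof.* Let $h=4N+2$. Put a block $g_j$ of size $j$ at position $j$ of an $h$-ladder. In any collection of blocks, the two with the highest indices are exactly the approvers of some proposal.

Suppose that a procedure forms $[g_j\,g_{j+1}]$, uses only $g_1,\dots,g_{j+1}$, and leaves the rest of these blocks isolated. Run it, and then swap
$$[g_j\,g_{j+1}]\to[g_{j+1}\,g_{j+2}]\to[g_{j+2}\,g_{j+4}].$$
Run it again, and then swap
$$[g_j\,g_{j+1}]\to[g_{j+1}\,g_{j+3}]\to[g_{j+3}\,g_{j+5}].$$
The two resulting pairs can compromise to form $[g_{j+4}\,g_{j+5}]$. This gives a procedure for $j+4$ that is at least twice as long. Starting with the merge of $g_1$ and $g_2$, we obtain at least $2^N$ transitions with $O(N^2)$ agents. ∎

With Proposition 1, these lemmas prove Theorem 2(a).

### 3.2 Fast Domains

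Call a finite family of non-empty sets *tame* if it contains no triangle, path or seesaw. Its *components* are those of the graph that joins two members when they cross. The next lemma explains why these three patterns are the right ones.

**Lemma 5.** *The members of any component of a tame family have a common element.*

*Proof.* We first show that they intersect pairwise. If not, take disjoint members $x,y$ at minimum distance in the graph, and a shortest path $x=z_0,z_1,\dots,z_t=y$. Then $t\ge2$.

If $t=2$, then $z_1$ splits both of the disjoint sets $x$ and $y$. This gives the path pattern.

If $t\ge3$, then $z_1$ and $y$ intersect by minimality, and they do not cross. Since $z_1$ meets $x$, it is not contained in $y$. Hence $y\subseteq z_1$. Symmetrically, $x\subseteq z_{t-1}$. Pick
$$c\in x\setminus z_1,\quad s\in x\cap z_1,\quad u\in y\cap z_{t-1},\quad b\in y\setminus z_{t-1}.$$
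On these elements, $x,z_{t-1},z_1,y$ form a seesaw.

So the members intersect pairwise. If they have no common element, take a minimal subfamily $x_1,\dots,x_m$ with empty intersection. Then $m\ge3$, and for each $i$ some element $v_i$ lies in all these sets except $x_i$. The sets $x_1,x_2,x_3$ form a triangle on $v_1,v_2,v_3$, a contradiction. ∎

Let $\mathcal F$ be a family of non-empty proper subsets of a finite set $V$. Its *depth* is the largest $t$ for which there are $x_1,\dots,x_t\in\mathcal F$ with
$$x_1\supsetneq x_1\cap x_2\supsetneq\dots\supsetneq x_1\cap\dots\cap x_t\ne\varnothing. \tag{1}$$
The empty family has depth 0.

**Lemma 6.** *If $\mathcal F$ contains no triangle and no $h$-ladder, its depth is less than $\binom{h+1}{2}$.*

*Proof.* Given (1), choose for each $i$ an element $v_i\notin x_i$ that lies in $x_1,\dots,x_{i-1}$. Also choose $v^*$ in all $t$ sets. Join indices $i<j$ if $v_i\in x_j$.

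Three pairwise adjacent indices give a triangle. An independent set $i_1<\dots<i_h$ gives an $h$-ladder, with sets $x_{i_1},\dots,x_{i_h}$ and elements $v_{i_2},\dots,v_{i_h},v^*$. Every graph on $\binom{h+1}2$ vertices has one of these two configurations (Erdős and Szekeres 1935). ∎

For the induction we relax the process. A *run* of $\mathcal F$ is a sequence of partitions of $V$. Each step follows Definition 2.1, with any number of participating parts and any $z\in\mathcal F\cup\{V\}$. Parts need not lie in members of $\mathcal F$, and they can always merge.

**Lemma 7.** *If $\mathcal F$ is tame, has depth at most $t$, and $|V|\le n$, then every run of $\mathcal F$ has at most $n^{6\cdot2^t}$ partitions.*

*Proof.* Let $f(t)$ be the maximum number of partitions in such a run. At depth 0 all steps are merges, so $f(0)\le n$. We show that $f(t)\le n^5f(t-1)^2$, which implies the lemma.

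We first decompose $\mathcal F$. Let $\mathcal G_1,\mathcal G_2,\dots$ be the components that include an inclusion-maximal member of $\mathcal F$, and let $\mathcal G=\bigcup_i\mathcal G_i$.

Take $y\in\mathcal F\setminus\mathcal G_i$, and suppose that some $z\in\mathcal G_i$ lies in $y$. A set that crosses $z$ meets $y$, does not contain $y$, and does not cross $y$. So it also lies in $y$. Then all members of $\mathcal G_i$ lie in $y$, which contradicts maximality. Hence each member of $\mathcal G_i$ either contains $y$ or is disjoint from it.

This has two consequences. First, the sets $U_i=\bigcup_{z\in\mathcal G_i}z$ are pairwise disjoint. Second, every member of $\mathcal F\setminus\mathcal G$ lies in a *cell*, that is, a maximal set of agents who belong to the same members of $\mathcal G$. By Lemma 5, the set $K_i=\bigcap_{z\in\mathcal G_i}z$ is non-empty.

We will follow the partitions that the run induces on a subset $M\subseteq V$. A step whose new part lies in $M$ induces a valid step with the set $z\cap M$, because restriction can only shrink the old parts. A step with $z\supseteq M$ induces a merge or no change. A step with $z\cap M=\varnothing$ induces no change.

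We now count four types of steps.

**Type 1: $z\in\mathcal F\setminus\mathcal G$.** Let $M$ be the cell containing $z$. Each member of $\mathcal F$ contains $M$, lies in $M$, or is disjoint from $M$. So, omitting repetitions, we obtain on $M$ a run of $\{y\in\mathcal F:y\subsetneq M\}$. This family has depth at most $t-1$, because a member of $\mathcal G$ containing $M$ can be put in front of any sequence (1). There are at most $n$ cells. Hence the steps of Type 1 cut the run into at most $nf(t-1)$ segments.

**Type 2: $z\in\mathcal G_i$ and the new part meets $K_i$.** Consider a segment without Type 1 steps. For each $i$ and each $v\in K_i$, count the agents of $U_i$ in the part of $v$. Merges and steps from other components do not reduce this count. If the part of $v$ participates in a step with $z\in\mathcal G_i$, then $v$ joins the new part, which lies in $U_i$, and the count rises. The sum of all counts is at most $n^2$. So the steps of Type 2 cut the segment into at most $n^2$ shorter segments.

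**Type 3: $z\in\mathcal G_i$ and the new part misses $K_i$.** Consider a segment without steps of Types 1 and 2. On $M=U_i\setminus K_i$ it induces a run of the family of non-empty proper subsets of $M$ of the form $z\setminus K_i$, with $z\in\mathcal G_i$. This family is tame. A sequence (1) in it lifts to a sequence in $\mathcal G_i$ whose intersection strictly contains $K_i$, and that sequence can be extended by one more member of $\mathcal G_i$. So its depth is at most $t-1$. Hence the steps of Type 3 cut the segment into at most $nf(t-1)$ pieces.

**Type 4: $z=V$.** A piece consisting only of merges has at most $n$ partitions.

Multiplying the four bounds gives $f(t)\le n^5f(t-1)^2$. ∎

*Proof of Theorem 2(b).* Fix $h$ such that the domain contains no $h$-ladder. In any space over the domain, the feasible proposals other than $\varnothing$ and $V$ form a tame family. By Lemma 6, its depth is less than $\binom{h+1}2$. Every sequence of compromises is a run of this family, so Lemma 7 applies. ∎

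The exponent in Theorem 2(b) has to depend on the domain.

**Proposition 8.** *For every $m$ there is a finite domain with no triangle, path or seesaw in which $L_2(n)=\Omega(n^{m/2})$.*

*Proof.* For $0\le i\le m$, take positions $s_i,p_i$ and proposals $S_i=\{s_i,\dots,s_m\}$ and $S_i\cup\{p_i\}$. Each $p_i$ approves one proposal, and the sets of proposals approved by the $s_i$ are nested. So no two positions can play the roles of $s$ and $u$ in the three patterns.

For $j=1,\dots,R$, put a block $s_{i,j}$ of size $2R(i+1)+2j-1$ at $s_i$, and a block $p_{i,j}$ of size $2Ri+2j$ at $p_i$. We define a procedure that takes an isolated block $g$ at $s_i$, ends with $[g\,p_{i,R}]$, and leaves the other blocks it uses isolated. For $i=0$ it is a single merge. For $i>0$, do the following for $j=1,\dots,R$.

1. Run the procedure for $s_{i-1,j}$.
2. Form $[g\,s_{i-1,j}]$ using $S_{i-1}$. This isolates $p_{i-1,R}$, and also $p_{i,j-1}$ if $j>1$.
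3. Swap $s_{i-1,j}$ for $p_{i,j}$, using $S_i\cup\{p_i\}$.

These transitions are valid because $|g|>|p_{i-1,R}|$ and $|p_{i,j-1}|<|s_{i-1,j}|<|p_{i,j}|$. For $i=m$ we get at least $R^m$ transitions with $O(m^2R^2)$ agents. ∎

## 4 Best Responses

Under best responses the boundary moves, and a third growth rate appears.

**Theorem 9.** *Fix a domain.*

*(a) If it contains a path, then $\mathrm{SBR}(n)$ and $\mathrm{BR}(n)$ are $2^{\Theta(\sqrt n)}$.*

*(b) If it contains a paw but no path, then*
$$2^{\Omega(n^{1/3})}\le\mathrm{SBR}(n)\le2^{O(n^{1/3}\log^2n)}.$$

*(c) If it contains neither, then $\mathrm{BR}(n)\le n^2$.*

*The lower bounds need only three feasible proposals. In particular, $\mathrm{BR}(n)$ is polynomially bounded if and only if the domain contains neither a path nor a paw.*

The theorem follows from Proposition 1 and the next three lemmas.

**Lemma 10.** *With three feasible proposals, a path admits $2^{\Omega(\sqrt n)}$ consecutive strict best responses, and a paw admits $2^{\Omega(n^{1/3})}$.*

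*Proof.* Make only the proposals of the pattern feasible, and run $\Pi_N$ from Lemma 3.

For the path, each swap involves blocks at $a,s,u$ or at $s,u,b$. The only maximal coalitions that they can form are the old pair and the new pair, and the new pair is larger. In Stage 3 the three proposals attract $6i+5$, $6i+6$ and $6i+5$ agents. So all transitions are strict best responses.

For the paw, change the sizes to
$$|s_i|=2i-1,\qquad |b_i|=2i,\qquad |u_i|=3i^2,\qquad |a_i|=|a_i'|=3i^2+1 .$$
Each swap still replaces a block by a larger one. A swap among blocks at $a,s,u$ is strict for the same reason as before. Among blocks at $s,u,b$, any two can form a coalition, but all three cannot. Each such swap drops the unique smallest block, so it is strict too. Stage 3 is a strict best response because
$$|s_{i+1}|>|b_i|\quad\text{and}\quad |u_{i+1}|>|a_i|+|b_i| .$$
There are at least $2^{N-1}$ transitions and $O(N^3)$ agents. ∎

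Both upper bounds use the following observation. Suppose that coalitions $A\subseteq x$ and $B\subseteq y$, with $x,y$ feasible, make a best response $z$ that splits both of them. Then
$$(A\cap z)\setminus y\ne\varnothing\quad\text{and}\quad(B\cap z)\setminus x\ne\varnothing. \tag{2}$$
Otherwise $y$ or $x$ would attract more of $A\cup B$ than $z$ does.

**Lemma 11.** *If the domain contains neither a path nor a paw, then $\mathrm{BR}(n)\le n^2$.*

*Proof.* Let $\Phi$ be the sum of $|Y|^2+1$ over all coalitions $Y$, so that $1\le\Phi\le n^2+1$. Consider a best response $z$ between $A\subseteq x$ and $B\subseteq y$. Put $a_1=|A\cap z|$, $a_0=|A\setminus z|$, $b_1=|B\cap z|$ and $b_0=|B\setminus z|$. The sum of squares changes by $2\Delta$, where
$$\Delta=a_1b_1-a_1a_0-b_1b_0 .$$

If neither coalition is split, $\Phi$ rises by $2a_1b_1-1\ge1$. If only $A$ is split, then $b_1>a_0$, and $\Phi$ rises by $2a_1(b_1-a_0)\ge2$. The case of $B$ is symmetric.

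Suppose that both are split. By (2), pick $s\in(A\cap z)\setminus y$ and $u\in(B\cap z)\setminus x$. Take any $a\in A\setminus z$ and $b\in B\setminus z$. If $a\notin y$ and $b\notin x$, then $x,z,y$ form a path. If exactly one of $a\in y$ and $b\in x$ holds, they form a paw. Hence $A\setminus z\subseteq y$ and $B\setminus z\subseteq x$.

Comparing $z$ with $x$ and with $y$ now gives $\min\{a_1,b_1\}\ge a_0+b_0$. Therefore
$$a_1a_0+b_1b_0\le\max\{a_1,b_1\}(a_0+b_0)\le a_1b_1 .$$
So $\Delta\ge0$. The number of coalitions rises by one, and $\Phi$ again increases. ∎

**Lemma 12.** *If the domain contains no path, then $\mathrm{SBR}(n)\le2^{O(n^{1/3}\log^2n)}$.*

The proof is in the appendix. The difficult transitions split two coalitions of nearly equal size and produce one that is only slightly larger. We show that a single such transition forces a paw-like structure on the entire family of maximal proposals. In that structure, either the small group that changes hands improves, or a coalition grows by a large amount. Balancing these two kinds of progress gives the exponent $1/3$.

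We now apply the constructions to the two standard domains, with every proposal feasible.

### 4.1 Hypercube Deliberation Spaces

Here positions and proposals are subsets of $\{1,\dots,d\}$, the metric is the Hamming distance, and $r=\varnothing$. Thus $v$ approves $x$ if and only if $|v\cap x|>|x|/2$.

**Corollary 13.** *For $d\le2$, deliberations in the $d$-hypercube have polynomial length. For every $d\ge3$, unrestricted $d$-hypercube spaces admit $2^{\Theta(\sqrt n)}$ consecutive strict best responses.*

*Proof.* For $d\le2$ there are at most three non-empty positions, and one of them approves every non-empty proposal. So Theorem 2(b) applies.

For $d\ge3$, let $a=\{1\}$, $s=\{1,2\}$, $u=\{2,3\}$ and $b=\{3\}$. The proposals $\{1\},\{2\},\{3\}$ form a path on these positions. No other proposal is approved by $a$ or $b$. So the transitions for the path in Lemma 10 remain strict best responses. ∎

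### 4.2 Euclidean Deliberation Spaces

Here positions and proposals lie in $\mathbb R^d$, and $r=0$.

**Corollary 14.** *Unrestricted spaces on the line admit $2^{\Theta(\sqrt n)}$ consecutive 2-compromises, but at most $n-1$ consecutive best responses. For every $d\ge2$, unrestricted spaces in $\mathbb R^d$ admit $2^{\Theta(\sqrt n)}$ consecutive strict best responses, with all agents at four fixed points.*

*Proof.* Among the positions $1,\dots,h$, the proposal $2i-1$ is approved exactly by $i,\dots,h$. So Lemma 4 applies to the line. Coalitions on opposite sides of 0 cannot compromise, and coalitions on the same side can merge. Hence every best response is a merge.

For $d\ge2$, let $a=-e_2$, $s=e_1$, $u=e_2$ and $b=-e_1$. Opposite points approve no common proposal, and any other two approve their midpoint. So the maximal sets of approvers are those of the path, together with $\{a,b\}$. The extra set matters only in Stage 3, where it attracts $6i+4$ agents and is not a maximizer. ∎

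## 5 Success of Two-Way Compromises

Elkind et al. (2021) observed that 2-compromises can fail in Euclidean space once the feasible set is restricted. We determine the domains in which no restriction causes a failure.

**Theorem 15.** *Every 2-deliberation in every space over a domain is successful if and only if the domain contains neither an open trap nor a closed trap.*

*Proof.* Given a trap, make its three proposals feasible. Put two agents at $s$ and one agent at each other position. Merges lead from singletons to the coalitions $\{a,s,s\}$, $\{u,b\}$ and $\{c\}$. No proposal attracts more than three agents from the first coalition and one other, or more than two agents from the last two coalitions. So the structure is 2-terminal. It is unsuccessful, because four agents approve $\{s,c,u\}$.

Conversely, take an unsuccessful 2-terminal structure. Let its coalitions be $C_1,\dots,C_m$, in non-increasing order of size, with proposals $x_1,\dots,x_m$. Terminality gives:

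$(*)$ If $i<j$, no feasible proposal contains $C_i$ and meets $C_j$.

In particular $C_1=x_1$, so some feasible proposal has more than $|C_1|$ approvers.

Let $V_i=C_i\cup\dots\cup C_m$. Choose the largest $i$ such that $|z\cap V_i|>|C_i|$ for some feasible $z$, and put $Z=z\cap V_i$. By the choice of $i$, the set $Z$ meets $C_i$. It meets at least three coalitions, since otherwise a 2-compromise could form it. Let $j<l$ be the first two indices after $i$ whose coalitions meet $Z$.

The choice of $i$ gives $|Z\setminus C_i|\le|C_j|$. If $x_j$ contained $Z\cap C_i$, it would attract at least $|Z\cap C_i|+|C_j|\ge|Z|>|C_i|$ agents of $C_i\cup C_j$. This contradicts terminality. So there is an agent $s\in(Z\cap C_i)\setminus x_j$.

Pick $u\in Z\cap C_j$ and $c\in Z\cap C_l$. By $(*)$, there are $a\in C_i\setminus z$ and $b\in C_j\setminus z$. Also by $(*)$, we have $u,b,c\notin x_i$ and $c\notin x_j$. So $x_i,z,x_j$ form a closed trap if $a\in x_j$, and an open trap otherwise. ∎

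**Corollary 16.** *If a domain has $\mathrm{SBR}(n)=2^{o(\sqrt n)}$, then every 2-deliberation over it is successful. In particular, this holds whenever $L_2(n)$ or $\mathrm{BR}(n)$ is polynomially bounded.*

*Proof.* By Theorem 9(a), the domain contains no path. The open trap contains a path on $a,s,u,b$, and the closed trap contains one on $c,s,a,b$. Now apply Theorem 15. ∎

## 6 Conclusions and Future Work

We have identified all domains in which deliberation has polynomial worst-case length, both for arbitrary compromises and for best responses between two coalitions. These domains are narrow: low dimension and a short list of proposals are not enough. In them, however, two-way compromises always succeed. In any other domain, a guarantee of speed requires a further restriction, for instance on the order of negotiations.

Several questions remain. The upper bound in Theorem 9(b) is proved only for strict best responses, and we have not determined the rates in those domains when ties are allowed. We have not classified best responses among three or more coalitions. Nor have we classified best responses in general domains where the feasible set is fixed in advance. Finally, it would be interesting to find the exact polynomial degree for each domain in Theorem 2(b).

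## Appendix: Omitted Proofs

*Proof of Lemma 12.* Fix a space with at most $n$ agents and a sequence of strict best responses. Let $\mathcal F$ be the family of inclusion-maximal sets among the feasible proposals. Every coalition lies in a member of $\mathcal F$. A best response between $A$ and $B$ forms $C=D\cap z$, where $D=A\cup B$ and we may take $z\in\mathcal F$. We keep this notation throughout.

Since $\mathcal F$ contains no path, it shatters no four agents. By the Sauer–Shelah lemma (Sauer 1972), $|\mathcal F|\le\sum_{i\le3}\binom ni=O(n^3)$. We use two further properties of members of $\mathcal F$.

- **(P1)** No $t$ splits both $x\setminus y$ and $y\setminus x$.
- **(P2)** If $t$ splits $y\triangle z$, then $t\subseteq y\cup z$ or $t\supseteq y\cap z$.

A violation of (P1) is exactly a path. In (P2), both $y\setminus z$ and $z\setminus y$ are non-empty by maximality. So, after exchanging $y$ and $z$ if necessary, there are $s\in(z\setminus y)\cap t$ and $b\in(y\setminus z)\setminus t$. Agents $a\in t\setminus(y\cup z)$ and $u\in(y\cap z)\setminus t$ would complete a path.

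**Step 1: Reduction to balanced transitions.** Call a transition *balanced* if it splits both $A$ and $B$, and $|A|,|B|>0.9|C|$. Define $g(0)=0$ and
$$g(j)=g(j-1)+g(\lfloor0.9j\rfloor)+j .$$
Then $g$ is increasing and strictly convex. Since $g(j)\le j\,(g(\lfloor0.9j\rfloor)+j)$, we have $g(n)=n^{O(\log n)}$.

Every unbalanced transition increases the sum of $g(|Y|)$ over all coalitions $Y$. If one participant has size at most $0.9|C|$, this holds because $g(|C|)>g(|A|)+g(|B|)$. If one participant is not split, it holds by strict convexity. So at most $n^{O(\log n)}$ unbalanced transitions occur in a row.

Let $\theta=\lceil n^{1/3}\rceil$, and call a coalition *large* if it has more than $\theta^2$ members. There are fewer than $\theta$ large coalitions at any time. The sorted list of their sizes increases lexicographically when $C$ is large, and is otherwise unchanged. So the transitions in which $C$ is large cut the sequence into at most $(n+1)^\theta$ *phases*.

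For each balanced transition, choose $x,y\in\mathcal F$ with $A\subseteq x$ and $B\subseteq y$. By (2), $z$ meets both $x\setminus y$ and $y\setminus x$. By (P1), it contains one of them. Name the participants so that $y\setminus x\subseteq z$, and call $(x,y)$ the *label* of the transition.

There are $O(n^6)$ labels. It therefore suffices to show that each phase has at most $2^{O(\theta\log^2n)}$ balanced transitions with a given label.

**Step 2: The structure forced by a label.** Fix a label $(x,y)$ and one transition that has it. No member of $\mathcal F$ contains more than $|C|$ agents of $D$. Hence $|B\setminus x|>0.8|C|$ and $|A\setminus y|>0.8|C|$. A member that contains one of these two sets has fewer than $0.2|C|$ agents of the other. This gives:

- **(P3)** No two members containing $y\setminus x$ cover $x\setminus y$, and no two members containing $x\setminus y$ cover $y\setminus x$.

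Let $U=y\setminus x$. Call $w\in\mathcal F$ *selective* if $U\subseteq w$. Let $K$ be the intersection of the selective sets, and let $S$ be their union minus $K$. Equivalently, $S$ is the union of the sets $w\triangle y$ over selective $w$. These objects depend only on the label. The sets $y$ and $z$ are distinct and selective, so by maximality every selective set splits $S$.

Call $t\in\mathcal F$ a *carrier* if $S\subseteq t$, and an *outsider* if $t\cap(S\cup U)=\varnothing$. A carrier does not split $S$, so no carrier contains $U$.

*Claim 1. The set $x$ is a carrier. Hence $w\setminus x=U$ for every selective $w$.*

Let $w\ne y$ be selective. By (P3), $x\not\subseteq w\cup y$. Also $x\not\supseteq w\cap y$, since $U\subseteq w\cap y$. By (P2), $x$ does not split $w\triangle y$. It contains the non-empty set $y\setminus w$, so it contains $w\triangle y$.

*Claim 2. Every non-selective $t\in\mathcal F$ is a carrier or an outsider. No two carriers cover $U$.*

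Suppose first that $t$ meets $U$. Then $t$ splits $U=w\setminus x$ for every selective $w$. By (P1), it splits none of the sets $x\setminus w$. These sets intersect pairwise by (P3), so $t$ does not split their union $x\setminus K$.

Assume that $t$ is disjoint from $x\setminus K$. Then $x$ misses $t\setminus y$ and contains $y\cap S\subseteq y\setminus t$. So $x$ splits $t\triangle y$. But $x\not\subseteq t\cup y$, because $x$ contains $S\setminus y$. And $x\not\supseteq t\cap y$, because $t$ meets $U$. This contradicts (P2). Hence $t\supseteq x\setminus K$, so $t$ is a carrier and contains $x\setminus y$.

If two carriers covered $U$, both would meet $U$ and hence contain $x\setminus y$. This contradicts (P3).

Now suppose that $t$ misses $U$. By Claim 1 we may assume $t\ne x$. Then $t\not\subseteq x\cup U$, whereas all selective sets lie in $x\cup U$. By (P2), $t$ splits no set $w\triangle w'$ with $w,w'$ selective. If $t$ split $S$, it would therefore contain some non-empty $w\triangle y$ and miss some non-empty $w'\triangle y$. The union of these two disjoint sets is $w\triangle w'$, a contradiction. So $t$ is a carrier or an outsider.

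*Claim 3. If $t$ and $t'$ are carriers, then so is $(t\cap K)\cup(t'\setminus K)$.*

It suffices to show that $t$ and $t'$ agree on $K$ or agree outside $K$. Suppose that $t'\cap K\not\subseteq t$. Since $t\cup t'$ does not cover $U\subseteq K$, the set $t'$ splits $K\setminus t$. This set equals $w\setminus t$ for every selective $w$. By (P1), $t'$ does not split $t\setminus w$. It contains $S\setminus w\ne\varnothing$, so it contains $t\setminus w$.

Taking the union over $w$ gives $t\setminus K\subseteq t'$. By maximality, $t\cap K\not\subseteq t'$. The same argument with $t$ and $t'$ exchanged gives $t'\setminus K\subseteq t$.

*Claim 4. Let $t$ be an outsider. An agent of $t$ who belongs to some non-outsider belongs to $K$ and to every carrier.*

We have $t\cap w=t\cap K$ for every selective $w$. Let $t'$ be any carrier. The set $y$ splits $S\subseteq t\triangle t'$, and $y\not\subseteq t\cup t'$ because $U\not\subseteq t'$. So (P2) gives $t\cap t'\subseteq y$.

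Conversely, $t'$ splits $t\triangle y$, since it contains $y\cap S$ and misses part of $U$. Also $t'\not\subseteq t\cup y$, since it contains $S\setminus y$. So (P2) gives $t\cap y\subseteq t'$. Thus $t\cap t'=t\cap y=t\cap K$, which proves the claim.

**Step 3: A potential for the label.** For $Y\subseteq V$, with $w$ ranging over selective sets and $t$ over carriers, define
$$p(Y)=\max_w|Y\cap S\cap w|,\qquad \kappa(Y)=\min_t|(Y\cap K)\setminus t|,\qquad \tau(Y)=\max_t|(Y\cap t)\setminus K|,$$
$$\gamma(Y)=\max\{\kappa(Y)+p(Y),\ \tau(Y)\},\qquad q(Y)=\gamma(Y)-p(Y).$$
Using Claim 3 for the second equality, we have
$$\max_w|Y\cap w|=|Y\cap K|+p(Y),\qquad \max_t|Y\cap t|=|Y\cap K|-\kappa(Y)+\tau(Y). \tag{3}$$
So comparing the best selective set with the best carrier amounts to comparing the two terms in $\gamma$.

Call $Y$ *active* if it meets $S$. For active $Y$, let $\nu(Y)$ be the maximum number of pairwise disjoint subsets of $Y\cap S$ of size $p(Y)$, each contained in a selective set.

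The functions $p,\kappa,\tau,\gamma$ are monotone under inclusion. So is $q=\max\{\kappa,\tau-p\}$: adding an agent of $S$ raises $\tau$ by one and $p$ by at most one, and other agents do not affect $p$. The pair $(p,\nu)$ is lexicographically monotone.

Let $\lambda=\lfloor\log_2n\rfloor+1$. The *rank* of an active set is
$$R=\min\{\lambda p+\lfloor\log_2\nu\rfloor,\ \lambda\theta\}+\lfloor\gamma/\theta\rfloor+\lfloor\log_2\max\{q,1\}\rfloor .$$
Each of the three terms is monotone. Put $F(Y)=\gamma(Y)(n+1)^{R(Y)}$ for active $Y$, and $F(Y)=0$ otherwise. Let $\Psi$ be the sum of $F(Y)$ over the coalitions that are not large. For these, $\gamma(Y)\le|Y|\le\theta^2$. So $\Psi$ is a non-negative integer and $\Psi\le2^{O(\theta\log^2n)}$.

Call an active coalition $Y$ *loose* if $\kappa(Y)=0$, and *tight* otherwise. A loose coalition has $\gamma=\tau$. A tight coalition lies in no carrier, so it lies in a selective set. It therefore has $p=\tau=|Y\cap S|$ and $q=\kappa\ge1$. The function $\kappa$ is superadditive on disjoint sets. Hence, for active coalitions $A$ and $B$,
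$$\gamma(D)\ge\tau(A)+|B\cap S|\ge\gamma(A)+p(B)\quad\text{if $A$ is loose}, \tag{4}$$
$$q(D)\ge\kappa(D)\ge q(A)+q(B)\quad\text{if both are tight}. \tag{5}$$

**Step 4: The potential increases.** Consider any transition within a phase. We show that it does not decrease $\Psi$.

If $z$ is an outsider, then $C$ is inactive. By Claim 4, active participants lose only agents that lie in $K$ and in every carrier. Such agents affect none of our parameters, so $\Psi$ is unchanged. It is also unchanged if $D$ is inactive.

Assume now that $z$ is not an outsider and that $D$ is active. We claim that $F(C)=F(D)$.

- If $z$ is a carrier, then $C\cap S=D\cap S$, so $C$ and $D$ have the same $p$ and $\nu$. By (3) and the optimality of $z$, we have $\tau(C)=\tau(D)=\gamma(D)$.
- If $z$ is selective, then $\kappa(C)=\kappa(D)$. By (3) and optimality, $p(C)=p(D)$ and $\gamma(D)=\kappa(D)+p(D)$. Strictness gives $\nu(D)=1=\nu(C)$.

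In both cases $C$ and $D$ have the same $p$, $\nu$ and $\gamma$, which proves the claim. By monotonicity, $\Psi$ does not decrease if only one participant is active. Suppose that both are active.

*Case 1: $\gamma(D)=\gamma(A)$, or symmetrically $\gamma(D)=\gamma(B)$.* By (4), $A$ is tight, so $\gamma(D)=\kappa(A)+p(A)$. This forces $p(D)=p(A)$, $\kappa(D)=\kappa(A)$ and $\kappa(B)=0$.

A selective set containing $A$ therefore attracts exactly $A\cup(B\cap K)$ from $D$. By (3), no non-outsider attracts more. Strictness gives $C=A\cup(B\cap K)$. The remaining coalition $B\setminus K$ has the same parameters as $B$, so $\Psi$ does not decrease. In this case $A$ is not split.

*Case 2: $\gamma(D)>\gamma(A)$ and $\gamma(D)>\gamma(B)$.* We claim that one participant has smaller rank than $D$. Otherwise, each of the three terms of the rank takes the same value on $A$, $B$ and $D$.

If $p(D)<\theta$, the first term gives $p(A)=p(B)=p(D)$. Then $\nu(D)\ge\nu(A)+\nu(B)$, so $\lfloor\log_2\nu\rfloor$ cannot agree on all three sets. Hence $p(D)\ge\theta$, and the first term gives $p(A),p(B)\ge\theta$. If a participant is loose, (4) shows that the second term does not agree. If both are tight, (5) shows that the third term does not agree. This proves the claim.

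Say $R(B)<R(D)$. Then
$$F(C)-F(A)\ge(n+1)^{R(D)}>n(n+1)^{R(D)-1}\ge F(B),$$
so $\Psi$ strictly increases.

Finally, consider a balanced transition with label $(x,y)$. Its proposal $z$ is selective. The non-empty sets $(A\cap z)\setminus y$ and $B\setminus z$ lie in $y\triangle z\subseteq S$, so both participants are active. Both are split, so Case 2 applies. Each phase therefore has at most $2^{O(\theta\log^2n)}$ such transitions, as Step 1 requires. ∎
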